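# Mode Selection via Smoothed Action Gradient for Diffusion Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

DIPO (Yang et al., 2023) improves a diffusion policy by moving sampled actions along the action gradient $\nabla_aQ$ and refitting. This update never compares two modes. On general multimodal problems, the known global rates for its Langevin versions are exponentially small in the inverse temperature.

We show that least-squares smoothing of the actions across neighboring states supplies the missing comparison. We work with states on a torus, a compact convex action set in $\mathbb R^p$, a smooth critic, and exact regression. First, we prove a maximum principle: under a decreasing bandwidth, the value of an action held on a patch of states propagates to nearby states, whatever the shape of the critic. Second, we insert this smoothing into DIPO. Given an accurate critic and a generative fit that retains rare actions, the resulting method finds an $\varepsilon$-optimal policy in a number of gradient steps polynomial in $p$, $1/\varepsilon$ and the horizon. It uses no concavity, no log-Sobolev inequality and no values of $Q$. The count is of steps applied at all states at once. The batch is structured and exponentially large, and the polynomial has high degree. Finally, we prove two separations. Without smoothing, the action gradient at any fixed noise level can need $e^{\Omega(1/\varepsilon)}$ steps. With our smoothing but a Gaussian fit, it can fail for $e^{\Omega(p)}$ steps at every batch size.

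## 1 Introduction

Diffusion models can represent multimodal policies, and they entered online reinforcement learning (RL) partly as a remedy for local optima. Yang et al. (2023) proposed to train them with the action gradient. Each stored action is replaced by $a+\eta\nabla_aQ(s,a)$, and the model is fitted to the new actions. Their theorem bounds the error of the fit. It does not say where the alternation leads.

Their experiments also leave a puzzle. A multilayer perceptron (MLP) performs well in place of the diffusion model, although the diffusion model performs best. Three questions follow. Can a local update choose the better of two modes? Can it reach a globally optimal policy without waiting for noise to cross a barrier? Does a multimodal fit provably help?

### 1.1 Our Main Work

We answer these questions in an idealized model. States lie on a torus, the critic is smooth, and least-squares problems are solved exactly under the uniform state distribution.

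**Maximum Principle for Smoothed Action Gradient.** We alternate the action gradient with a regression that penalizes the derivative of the policy in the state. Theorem 4.2 shows that the final local average of $Q$ is, up to small errors, at least the value of the *best* action initially held on a nearby patch. Nothing is assumed about the number of local maxima or the barriers between them. Averaging different modes is usually seen as the defect of regression, but here it is what compares them.

**Global Convergence of Smoothed DIPO.** We replace the improvement step of DIPO by this iteration and call the result S-DIPO. Assume that the critic is uniformly accurate, the fit retains rare actions, and the batch is large enough. Theorem 5.3 bounds the suboptimality after $T$ rounds, at every state, by $\tilde O(B\sqrt{p/T}/(1-\gamma))$, where $B$ bounds the critic. Each round takes polynomially many gradient steps. The best guarantees we know for explicit action-gradient updates on general multimodal problems have rates of order $e^{-c/\text{temperature}}$ (Zhu et al., 2026; Šiška and Zhang, 2026; Huang et al., 2026). There the temperature must vanish with $\varepsilon$.

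**Necessity of Both Ingredients.** Theorem 7.1 shows that without regression, the action gradient with a fixed step size and noise level can need $e^{\Omega(1/\varepsilon)}$ steps. Theorem 7.2 shows that S-DIPO with a Gaussian fit can remain suboptimal for $e^{\Omega(p)}$ steps. The second result is an exponential separation between diffusion and Gaussian policies within one algorithm, on a problem whose optimal policy is a single constant action.

### 1.2 Paper Organization

Section 2 fixes the setting, and Section 3 explains the mechanism. Section 4 states the maximum principle. Section 5 gives the algorithm and its guarantee. Section 6 reviews related work, and Section 7 gives the lower bounds. All proofs are in the appendices.

## 2 Reinforcement Learning

We consider a Markov decision process with state space $\mathcal S=\mathbb R^d/\mathbb Z^d$, bounded reward $r(s,a)$ and discount factor $\gamma\in[0,1)$. The action set $\mathcal A\subset\mathbb R^p$ is compact and convex, with nonempty interior and diameter $D$. Let $\nu$ be the uniform distribution on $\mathcal A$, and let $\Pi_{\mathcal A}$ be the Euclidean projection onto $\mathcal A$. For a policy $\pi$, let
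$$V^\pi(s)=\mathbb E_\pi\Big[\sum_{k\ge0}\gamma^kr(s_k,a_k)\,\Big|\,s_0=s\Big],\qquad Q^\pi(s,a)=r(s,a)+\gamma\,\mathbb E[V^\pi(s')\mid s,a],$$
and let $V^\star=\sup_\pi V^\pi$. The objective has no entropy term. An integral with no stated domain is over $\mathcal S$ with Lebesgue measure.

## 3 Motivation: A View from Mode Selection

This section is heuristic, and no proof relies on it. Suppose that $Q(a)$ does not depend on the state and has local maxima $a_-$ and $a_+$. The current labels are $a_-$ on the left of a line of states and $a_+$ on the right.

### 3.1 Generalization via Distribution Matching

Near the boundary, a generative model returns a mixture of $a_-$ and $a_+$. The gradient vanishes at both points, so nothing moves. The heights $Q(a_\pm)$ never enter the dynamics.

### 3.2 Generalization via Regression

A least-squares fit returns a continuous path from $a_-$ to $a_+$, so the gradient is now evaluated in the valley between them. For small steps, the alternation resembles $\partial_t\mu=\lambda\,\partial_s^2\mu+\nabla Q(\mu)$. Insert a traveling front $\mu=\varphi(s-ct)$, multiply by $\varphi'$ and integrate. This gives the classical identity (Fife and McLeod, 1977)
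$$c\int_{\mathbb R}|\varphi'|^2=Q(a_-)-Q(a_+).$$
Thus the better action invades the worse one.

Two obstacles separate this picture from a theorem. With vector actions and an arbitrary critic there is no comparison principle, and a front joining two given actions need not exist. Also, a front gains territory only at its edge, which is too slow when good actions are exponentially rare. Section 4 removes the first obstacle by decreasing the bandwidth. Section 5 removes the second by resampling from a multimodal fit.

## 4 Smoothed Action Gradient

### 4.1 Dynamics of Smoothed Action Gradient

For labels $b\in L^2(\mathcal S;\mathbb R^p)$ and a bandwidth $h>0$, define
$$\mathrm{Reg}_h[b]=\arg\min_{\mu\in H^1(\mathcal S;\mathcal A)}\int\big(|\mu-b|^2+h^2|\nabla\mu|^2\big).\tag{1}$$
The minimizer exists and is unique by strong convexity. The penalty is a standard model of training with input noise (Bishop, 1995), and similar penalties are used for actors (Mysore et al., 2021).

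Given measurable labels $b:\mathcal S\to\mathcal A$, the *smoothed action gradient* is the iteration
$$\mu_0=\mathrm{Reg}_{h_0}[b],\qquad \mu_n=\mathrm{Reg}_{h_n}\big[\mu_{n-1}+\eta\nabla_aQ(\cdot,\mu_{n-1})\big],\qquad h_n=\frac{h}{\sqrt{n+1}}.\tag{2}$$
This is our model of the MLP variant of DIPO, with a penalty weight that decays like $1/n$.

### 4.2 Maximum Principle for Smoothed Action Gradient

**Assumption 4.1 (Smooth Critic).** The function $Q$ is $C^1$ on a neighborhood of $\mathcal S\times\mathcal A$. On $\mathcal S\times\mathcal A$ it satisfies
$$0\le Q\le B,\qquad|\nabla_sQ|\le G,\qquad|\nabla_aQ|\le G,\qquad|\nabla_aQ(s,a)-\nabla_aQ(s,a')|\le L|a-a'|.$$

A *window* is a smooth positive probability density $w$ on $\mathcal S$ with $|\nabla w|\le w/(4h)$. We write $w_x(s)=w(s-x)$.

**Theorem 4.2 (Maximum Principle).** *Under Assumption 4.1, run (2) with $0<\eta\le1/L$ for $N\ge2$ steps. Let $w$ be a window, let $a\in\mathcal A$, and let $x,x'\in\mathbb R^d$ satisfy $|x-x'|\le\frac h5\log\frac N2$. Put $E=\int w_x|b-a|^2$. Then*
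$$\int w_{x'}\,Q(s,\mu_N(s))\,ds\ \ge\ \int w_x\,Q(s,a)\,ds-\underbrace{G|x-x'|}_{\text{change of state}}-\underbrace{\big(2G\sqrt E+E/\eta\big)}_{\text{mismatch of initial labels}}.$$

The last term is small if the labels equal $a$ on a patch that carries most of the mass of $w_x$. The labels elsewhere are arbitrary. Since $x$ and $a$ can be chosen freely, the final value near $x'$ competes with the best patch within reach, although (2) never evaluates $Q$. No constant depends on $p$ or $d$.

The proof is a monotonicity formula. We follow a penalized local value while the window slides from $x$ to $x'$. Apart from the term $G|x-x'|$, every error in a step is bounded by a multiple of the local penalty $\int w|\nabla\mu_n|^2$. Lowering the bandwidth releases enough of that penalty to pay for these errors.

## 5 S-DIPO: Diffusion Policy with Smoothed Action Gradient

### 5.1 Policy Improvement of S-DIPO

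Partition $\mathcal S$ into cubes of side $R$, called *bins*, where $1/R$ is an integer. Cut each bin along the first coordinate into $m$ *slabs* of width $\ell=R/m$. The policy is conditioned on the bin $Z$ that contains the state.

> **Algorithm 1 (S-DIPO).** Set $\pi_0(\cdot|Z)=\nu$. For $t=0,\dots,T-1$:
> 1. **Critic.** Obtain an estimate $Q_t$ of $Q^{\pi_t}$.
> 2. **Sampling.** In each bin $Z$, draw $a_1,\dots,a_m$ independently from $\pi_t(\cdot|Z)$. Set $b=a_i$ on slab $i$.
> 3. **Smoothed action gradient.** Run (2) with $Q_t$ for $N$ steps.
> 4. **Fit.** In each bin, fit a distribution $\rho_Z$ to the actions $\mu_N(y)$, $y\sim\mathrm{Unif}(Z)$.
> 5. **Exploration.** Set $\pi_{t+1}(\cdot|Z)=(1-\alpha)\rho_Z+\alpha\nu$.

We use $\alpha$ both as the exploration rate and as the relative accuracy, and we write $\xi=\alpha B$.

**Assumption 5.1 (Accurate Critic).** Each $Q_t$ satisfies Assumption 4.1, and $\|Q_t-Q^{\pi_t}\|_\infty\le\xi$.

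No accuracy is required of the gradient of $Q_t$. The exact critic qualifies in smooth MDPs. Suppose that $r\ge0$ and the transition density, as a map from $(s,a)$ into $L^1$, are $C^1$ with derivatives Lipschitz in $a$. Then $Q^\pi$ satisfies Assumption 4.1 uniformly in $\pi$.

**Assumption 5.2 (Faithful Fit).** The distribution $\rho_Z$ is the law of a random $\tilde a\in\mathcal A$ that can be coupled with $y\sim\mathrm{Unif}(Z)$ so that $\mathbb E\big[|\tilde a-\mu_N(y)|\,\big|\,y\big]\le\xi/G$ almost surely.

The exact reverse Ornstein–Uhlenbeck process of Yang et al. (2023) qualifies when it is stopped at a small noise time $t_0$ and projected onto $\mathcal A$. Its output has the law of $\Pi_{\mathcal A}\big(e^{-t_0}\mu_N(y)+\sqrt{1-e^{-2t_0}}\,\zeta\big)$ with $\zeta$ standard normal. The mean displacement is therefore at most $t_0\max_{\mathcal A}|a|+\sqrt{2pt_0}$. A small KL error alone does not imply the assumption, because it allows rare actions to be dropped.

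### 5.2 Convergence Analysis of S-DIPO

Fix $T\ge p$, $\alpha\in(0,\frac1{10}]$, $\eta\in(0,1/L]$ and $\delta\in(0,1)$. Define
$$\tau=\min\Big\{\alpha,\frac{\xi^2}{G^2D^2},\frac{\eta\xi}{D^2}\Big\},\qquad\Lambda=\log\frac4\tau,\qquad\Gamma=\log\frac e\alpha+p\log\Big(1+\frac{GDT}B\Big).$$
Choose the remaining parameters so that
$$R\le\frac{\xi}{G\sqrt d},\qquad m\ge\max\Big\{\frac{2d^3}\tau,\ 1+\frac{6Te^\Gamma}{\alpha^2\delta R^d}\Big\},\qquad h=\frac\ell{10\Lambda},\qquad N\ge2\Big(\frac4\tau\Big)^{50}.\tag{3}$$

**Theorem 5.3 (Finite-time Analysis of S-DIPO).** *Under Assumptions 5.1 and 5.2 and the choice (3), with probability at least $1-\delta$,*
$$\|V^\star-V^{\pi_T}\|_\infty\le\underbrace{\frac B{1-\gamma}\Big(4+\frac\Gamma p\Big)\sqrt{\frac pT}}_{\text{mode selection}}+\underbrace{\frac{200\,\alpha BT}{(1-\gamma)^2}}_{\text{critic, smoothing, fit and exploration}}.$$

**Corollary 5.4.** *Let $0<\varepsilon\le B$, and take $\eta=1/L$ and $\alpha=\varepsilon(1-\gamma)^2/(400BT)$. Under the same assumptions, $\pi_T$ is $\varepsilon$-optimal with probability at least $1-\delta$ for some $T=\tilde O\big(pB^2(1-\gamma)^{-2}\varepsilon^{-2}\big)$. With the least $N$ allowed by (3), the total number $TN$ of gradient steps does not depend on $d$. It is bounded by a fixed polynomial in $p$, $B/\varepsilon$, $1/(1-\gamma)$, $GD/B$ and $LD^2/B$.*

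Indeed, the second term of the bound equals $\varepsilon/2$, and $\Gamma/p$ is at most logarithmic in $T$ and the listed quantities.

By Theorem 4.2, Step 3 does nearly as well as keeping the better of every two adjacent samples. Steps 4 and 2 then preserve the winners and scatter their copies among new neighbors. A rare good action therefore multiplies geometrically, and only the logarithm $\Gamma$ of its rarity enters the bound.

**Remark 5.5 (Scope).** A step updates the actions at all states, as in population-level analyses of policy gradient. The theorem is not a polynomial bound on samples or running time, since the batch is exponential in $p$ and $d$. Some exponential cost in $p$ is unavoidable when a general smooth function is maximized through local queries (Nemirovski and Yudin, 1983). We have not optimized the exponent $50$, and we do not analyze the training of a neural network.

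## 6 Related Work

### 6.1 Action Gradient for Reinforcement Learning

The action gradient of Yang et al. (2023) is a step of a Wasserstein gradient flow on policies (Zhang et al., 2018; Pfau et al., 2025). With entropy regularization, Šiška and Zhang (2026) prove linear convergence of sufficiently regular solutions of the flow. Zhu et al. (2026) treat both the flow and its explicit discretization on general state spaces. Their global rate rests on the Holley–Stroock bound, which is exponentially small in the inverse temperature. Huang et al. (2026) add critic estimation and use logarithmic cooling for multimodal critics. These works analyze simpler updates than ours. We remove the exponential factor by coupling the actions at different states.

Natural policy gradient also avoids this factor (Agarwal et al., 2021), but it reweights actions by their values. Zhang, Balim and Li (2026) give an example in which a Gaussian projection stalls a value-based update. Theorem 7.2 concerns a gradient-only update and quantifies the failure in the action dimension.

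### 6.2 Front Propagation and Selection

Invasion by the more stable phase is classical for scalar equations (Fife and McLeod, 1977) and their discrete-time analogues (Wang et al., 2002). Risler (2008) treats gradient systems on the line under hypotheses on the wells. Suykens et al. (2001) proposed coupling local optimizers as a method of global search.

Our proof combines two standard tools: a localized energy inequality and the stress–energy identity (Struwe, 1988; Alikakos, 2011; Bethuel et al., 2011). To our knowledge, the new step is to absorb their error terms into a decreasing bandwidth. This gives a nonasymptotic statement for every smooth critic.

The logarithmic takeover time of tournament selection is known from genetic algorithms (Goldberg and Deb, 1991). Appendix C adapts that idea to a critic that changes with the policy.

## 7 Ablation Study

We now remove each ingredient in turn. In both examples $d=1$, the reward does not depend on the state, and the next state is uniform whatever the action. The critic is exact, so $\nabla_aQ^\pi=\nabla r$ for every $\pi$. Theorem 5.3 applies to both examples.

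### 7.1 Comparison to Action Gradient without Smoothing

Fix $\eta>0$ and $\sigma\ge0$. An *unsmoothed scheme* starts from $\nu$ and applies any predetermined sequence of the following operations:

1. A gradient step $a\mapsto\Pi_{\mathcal A}(a+\eta\nabla_aQ+\sigma\zeta)$, with $\zeta$ standard normal.
2. Sampling of labels, as in Step 2 of Algorithm 1.
3. A refit $\pi(\cdot|s)\leftarrow\int\pi(\cdot|s')\,k(s,ds')$, where the Markov kernel $k$ preserves the uniform distribution.
4. Mixing with $\nu$.

This class contains Algorithm 1 with an exact fit and no regression, as well as its Langevin version.

**Theorem 7.1.** *Let $\mathcal A=[-2,3]$ and $r(a)=4+a^2+a^3/3-a^4/4$. Let $\eta\le1/19$ and $0<\varepsilon<1/9$. Suppose that an unsmoothed scheme with $n$ gradient steps outputs $\pi$ with $\mathbb E\int(V^\star-V^\pi)\le\varepsilon$. Then $\sigma>0$ and*
$$n\ge\tfrac12\exp\big(\eta^2/(216\,\varepsilon)\big).$$

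The noise level may be tuned to $\varepsilon$. Schedules that vary it during the run are not covered.

### 7.2 Comparison to Gaussian Fit

*Gaussian S-DIPO* takes $\rho_Z$ to be the Gaussian with the mean and covariance of $\mu_N(y)$, $y\sim\mathrm{Unif}(Z)$, projected onto $\mathcal A$. All other steps are unchanged. Write $a^{(1)}$ for the first coordinate of $a$.

**Theorem 7.2.** *Let $p\ge1000$, let $\mathcal A$ be the unit ball, and let*
$$r(a)=\tfrac12(1-|a|^2)+\psi(a^{(1)}),\qquad\psi(u)=\int_0^u\min\{1,(4v-1)_+\}\,dv.$$
*Run Gaussian S-DIPO with any $m$, any $\alpha\in[0,1]$, $\eta\le1/3$, $h\le\ell$ and $N\ge\eta^{-1}\log p$. With probability at least $1-84\,pTNR^{-1}e^{-p/512}$,*
$$V^\star(s)-V^{\pi_t}(s)\ge\frac1{16(1-\gamma)}\qquad\text{for all }s\text{ and all }t\le T.$$

Here one may take $B=1/(1-\gamma)$, $G=2$, $L=3$ and $D=2$. Fix $\gamma$, and use the parameters of Corollary 5.4 with $\varepsilon=B/32$ and the largest allowed $R$. They meet the conditions above, and $T$, $N$ and $1/R$ are polynomial in $p$. With these same parameters, a faithful fit succeeds with probability at least $1-\delta$, while the Gaussian fit fails with probability $1-e^{-\Omega(p)}$.

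## 8 Conclusion

In our model, regression across states lets the action gradient compare modes, and a multimodal fit lets rare winners multiply. Together they give global convergence in polynomially many gradient steps. Removing either can make the count exponential. It remains open to reduce the degree of the polynomial, to treat inexact regression on on-policy states, and to establish a maximum principle for trained networks.

## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan (2021). On the theory of policy gradient methods. *JMLR* 22.
- N. Alikakos (2011). Some basic facts on the system $\Delta u-W_u(u)=0$. *Proc. AMS* 139.
- K. Ball (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.
- F. Bethuel, G. Orlandi, D. Smets (2011). Slow motion for gradient systems with equal depth multiple-well potentials. *J. Differential Equations* 250.
- C. Bishop (1995). Training with noise is equivalent to Tikhonov regularization. *Neural Computation* 7.
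- P. Fife, J. McLeod (1977). The approach of solutions of nonlinear diffusion equations to travelling front solutions. *Arch. Rational Mech. Anal.* 65.
- D. Goldberg, K. Deb (1991). A comparative analysis of selection schemes used in genetic algorithms. *Foundations of Genetic Algorithms*.
- K. Huang, L. Kang, H. Shu, J. Ying (2026). Neural actor–critic learning with minimax critics and reflected Langevin sampling. arXiv:2611.03352.
- S. Kakade, J. Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- S. Mysore, B. Mabsout, R. Mancuso, K. Saenko (2021). Regularizing action policies for smooth control with reinforcement learning. *ICRA*.
- A. Nemirovski, D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- D. Pfau et al. (2025). Wasserstein policy optimization. *ICML*.
- E. Risler (2008). Global convergence toward traveling fronts in nonlinear parabolic systems with a gradient structure. *Ann. Inst. H. Poincaré C* 25.
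- D. Šiška, Y. Zhang (2026). A note on convergence of Wasserstein policy optimization. arXiv:2605.22622.
- M. Struwe (1988). On the evolution of harmonic maps in higher dimensions. *J. Differential Geom.* 28.
- J. Suykens, J. Vandewalle, B. De Moor (2001). Intelligence and cooperative search by coupled local minimizers. *Int. J. Bifurcation and Chaos* 11.
- M.-H. Wang, M. Kot, M. Neubert (2002). Integrodifference equations, Allee effects, and invasions. *J. Math. Biol.* 44.
- L. Yang, Z. Huang, F. Lei, Y. Zhong, Y. Yang, C. Fang, S. Wen, B. Zhou, Z. Lin (2023). Policy representation via diffusion probability model for reinforcement learning. arXiv:2305.13122.
- R. Zhang, C. Chen, C. Li, L. Carin (2018). Policy optimization as Wasserstein gradient flows. *ICML*.
- Y. Zhang, H. Balim, N. Li (2026). Decentralized diffusion policy learning for enhanced exploration in cooperative multi-agent reinforcement learning. arXiv:2605.07101.
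- Z. Zhu, R. Gao, S. Li (2026). Global convergence of Wasserstein policy gradient for entropy-regularized reinforcement learning. arXiv:2605.26078.

## A Notations and Auxiliary Results

For $\mu:\mathcal S\to\mathbb R^p$, $\nabla\mu$ is the $p\times d$ Jacobian. For matrices, $|\cdot|$ and "$:$" denote the Frobenius norm and inner product, and $\|\cdot\|$ denotes the operator norm.

**Lemma A.1 (Optimality Conditions).** *Let $\mu=\mathrm{Reg}_h[b]$. For every smooth $w\ge0$ and every $\phi\in H^1(\mathcal S;\mathcal A)$,*
$$\int\Big[w\,(\mu-b)\cdot(\mu-\phi)+h^2w\,\nabla\mu:\nabla(\mu-\phi)+h^2(\mu-\phi)\cdot(\nabla\mu\,\nabla w)\Big]\le0.\tag{4}$$
*For every smooth vector field $X$ on $\mathcal S$,*
$$\int\Big[(\mu-b)\cdot(\nabla\mu\,X)+h^2\,\nabla\mu:(\nabla\mu\,\nabla X)-\tfrac12h^2|\nabla\mu|^2\operatorname{div}X\Big]=0.\tag{5}$$

*Proof.* For small $t\ge0$, the map $\mu+tw(\phi-\mu)$ takes values in $\mathcal A$ by convexity. The right derivative at $t=0$ of the objective in (1) is therefore nonnegative. This is (4).

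For small $|t|$, the map $\mathrm{id}+tX$ is a diffeomorphism, and $\mu^t=\mu\circ(\mathrm{id}+tX)$ lies in $H^1(\mathcal S;\mathcal A)$. Since $\mu\in H^1$, the curve $t\mapsto\mu^t$ is differentiable in $L^2$ at $0$, with derivative $\nabla\mu\,X$. The change of variables $s\mapsto s+tX(s)$ gives
$$\frac d{dt}\Big|_{t=0}\int|\nabla\mu^t|^2=\int\big[2\nabla\mu:(\nabla\mu\,\nabla X)-|\nabla\mu|^2\operatorname{div}X\big].$$
The objective is minimized at $t=0$, so its derivative vanishes. This is (5). ∎

**Lemma A.2 (Performance Difference; Kakade and Langford, 2002).** *For any policy $\pi'$ and any stationary policy $\pi$,*
$$V^{\pi'}(s)-V^\pi(s)=\mathbb E_{\pi'}\Big[\sum_{k\ge0}\gamma^k\big(Q^\pi(s_k,a_k)-V^\pi(s_k)\big)\,\Big|\,s_0=s\Big].$$

## B Proof of Theorem 4.2

Put $\kappa=1/(4h)$. Since $\sum_{n=1}^N\frac1{n+1}\ge\log\frac N2$, we can write $x'-x=y_1+\dots+y_N$, where each $y_n$ is a nonnegative multiple of $x'-x$ and
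$$|y_n|\le\frac h{5(n+1)}=\tfrac45\kappa h_n^2.$$
In particular, $\kappa|y_n|\le\frac1{40}$. Let $x_n=x+y_1+\dots+y_n$, and define
$$\Phi_n=\int w_{x_n}\Big[\eta\,Q(s,\mu_n)-\tfrac12h_{n+1}^2|\nabla\mu_n|^2\Big].$$

### B.1 Result at Step $n=0$

**Lemma B.1.** $\Phi_0\ge\eta\int w_xQ(s,a)\,ds-2\eta G\sqrt E-E$.

*Proof.* Apply (4) to $\mu_0$, with weight $w_x$ and $\phi\equiv a$. We use the pointwise bounds
$$(\mu_0-b)\cdot(\mu_0-a)\ge\tfrac12|\mu_0-a|^2-\tfrac12|b-a|^2,$$
$$\kappa h^2|\mu_0-a||\nabla\mu_0|\le\tfrac18\big(|\mu_0-a|^2+h^2|\nabla\mu_0|^2\big).$$
They give
$$\tfrac38\int w_x|\mu_0-a|^2+\tfrac78h^2\int w_x|\nabla\mu_0|^2\le\tfrac12E.$$
Hence $\int w_x|\mu_0-a|\le2\sqrt E$ and $\frac12h_1^2\int w_x|\nabla\mu_0|^2\le E$. The claim follows because $Q(s,\cdot)$ is $G$-Lipschitz. ∎

### B.2 Result at Arbitrary Step $n$

**Lemma B.2 (Monotonicity Formula).** *For $1\le n\le N$, we have $\Phi_n\ge\Phi_{n-1}-\eta G|y_n|$.*

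*Proof.* Abbreviate $\mu=\mu_n$, $\mu'=\mu_{n-1}$, $\Delta=\mu-\mu'$, $y=y_n$, $w_-=w_{x_{n-1}}$ and $w_+=w_{x_n}$. Put
$$g=\nabla_aQ(s,\mu),\qquad g'=\nabla_aQ(s,\mu'),\qquad U=\eta Q(s,\mu)-\tfrac12h_n^2|\nabla\mu|^2.$$
The residual of the $n$-th regression is $\mu-(\mu'+\eta g')=\Delta-\eta g'$.

*Updating the policy.* Apply (4) with weight $w_-$ and $\phi=\mu'$. Convexity gives $\nabla\mu:\nabla\Delta\ge\frac12(|\nabla\mu|^2-|\nabla\mu'|^2)$. Smoothness and $\eta L\le1$ give
$$\eta g'\cdot\Delta\le\eta Q(s,\mu)-\eta Q(s,\mu')+\tfrac12|\Delta|^2.$$
Therefore
$$\int w_-U\ge\Phi_{n-1}+\int w_-\Big[\tfrac12|\Delta|^2-\kappa h_n^2|\Delta||\nabla\mu|\Big].\tag{6}$$

*Moving the window.* Define
$$X(s)=-y\int_0^1w_-(s-\theta y)\,d\theta.$$
Then $\operatorname{div}X=w_+-w_-$ and $\int|X|=|y|$. The function $\log w$ is $\kappa$-Lipschitz, and $\frac45e^{1/40}\le\frac56$. Hence
$$|X|\le\tfrac56\kappa h_n^2w_-,\qquad\|\nabla X\|\le\tfrac56\kappa^2h_n^2w_-.$$
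The chain rule for $s\mapsto Q(s,\mu(s))$ and integration by parts give
$$\int g\cdot(\nabla\mu\,X)=-\int Q(s,\mu)\operatorname{div}X-\int X\cdot(\nabla_sQ)(s,\mu).$$
Write $\Delta-\eta g'=\Delta'-\eta g$, where $\Delta'=\Delta+\eta(g-g')$ satisfies $|\Delta'|\le2|\Delta|$. Then (5) becomes
$$\int U\operatorname{div}X=-\int\Delta'\cdot(\nabla\mu\,X)-h_n^2\int\nabla\mu:(\nabla\mu\,\nabla X)-\eta\int X\cdot(\nabla_sQ)(s,\mu).$$
Consequently,
$$\int(w_+-w_-)U\ge-\int w_-\Big[\tfrac53\kappa h_n^2|\Delta||\nabla\mu|+\tfrac56\kappa^2h_n^4|\nabla\mu|^2\Big]-\eta G|y|.\tag{7}$$
Add (6) and (7). Using $\frac12u^2-\frac83uv\ge-\frac{32}9v^2$ and $\frac{32}9+\frac56\le5$, we obtain
$$\int w_+U\ge\Phi_{n-1}-5\kappa^2h_n^4\int w_-|\nabla\mu|^2-\eta G|y|.\tag{8}$$

*Lowering the bandwidth.* For $n\ge1$,
$$\tfrac12(h_n^2-h_{n+1}^2)=\frac{8(n+1)}{n+2}\,\kappa^2h_n^4\ge\tfrac{16}3\kappa^2h_n^4.$$
Also, $w_+\ge e^{-1/40}w_-$ and $\frac{16}3e^{-1/40}\ge5$. Hence
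$$\Phi_n=\int w_+U+\tfrac12(h_n^2-h_{n+1}^2)\int w_+|\nabla\mu|^2\ge\int w_+U+5\kappa^2h_n^4\int w_-|\nabla\mu|^2.$$
Together with (8), this proves the lemma. ∎

*Proof of Theorem 4.2.* Summing Lemma B.2 over $n$ gives
$$\eta\int w_{x'}Q(s,\mu_N)\ge\Phi_N\ge\Phi_0-\eta G|x-x'|.$$
Apply Lemma B.1 and divide by $\eta$. ∎

## C Proof of Theorem 5.3

Throughout this appendix, $z$ denotes the center of the bin $Z$. By (3) and Assumption 5.1, for all $s\in Z$ and $a\in\mathcal A$,
$$|Q_t(s,a)-Q_t(z,a)|\le\tfrac12\xi,\qquad|Q^{\pi_t}(s,a)-Q_t(z,a)|\le\tfrac32\xi.\tag{9}$$

### C.1 Selection between Adjacent Samples

**Lemma C.1.** *Fix a round $t$ and a bin $Z$ with labels $a_1,\dots,a_m$, and put $q_i=Q_t(z,a_i)$. For every convex nondecreasing $f:\mathbb R\to[0,\infty)$,*
$$\mathbb E_{a\sim\rho_Z}f(Q_t(z,a))\ge\frac{(1-\alpha)^2}m\sum_{i=1}^{m-1}f\big(\max\{q_i,q_{i+1}\}-8\xi\big).$$

*Proof. The window.* A logistic variable of scale $c$ has a smooth density whose logarithm is $1/c$-Lipschitz. Its absolute value exceeds $u$ with probability at most $2e^{-u/c}$. Let $\zeta\in\mathbb R^d$ have independent logistic coordinates, with scale $5h$ in the first coordinate and $7h\sqrt d$ in the others. Let $w$ be the density of $\zeta$ modulo $\mathbb Z^d$. We have $\frac1{25}+\frac1{49}\le\frac1{16}$, and periodization preserves the inequality $|\nabla w|\le w/(4h)$. So $w$ is a window.

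Consider the box $K=[-\frac\ell2,\frac\ell2]\times[-\frac{\tau R}{2d},\frac{\tau R}{2d}]^{d-1}$. Since $\ell=10h\Lambda$ and $R=m\ell$ with $m\ge2d^3/\tau$,
$$\mathbb P(\zeta\notin K)\le2e^{-\Lambda}+2(d-1)e^{-d\Lambda}\le4e^{-\Lambda}=\tau.$$

*Local averages.* For $1\le i<m$, let $Z_i$ be the set of $x\in Z$ with two properties. The first coordinate lies between the midpoints of slabs $i$ and $i+1$. Each other coordinate is at distance at least $\tau R/(2d)$ from the corresponding faces of $Z$. These sets are disjoint up to null sets, and $|Z_i|\ge(1-\tau)|Z|/m$.

Fix $x\in Z_i$ and $j\in\{i,i+1\}$. Let $x^j$ be the point obtained by moving the first coordinate of $x$ to the midpoint of slab $j$. Up to boundaries, $x^j+K$ lies in slab $j$, and $x+K$ lies in $Z$. Hence
$$\int w_{x^j}|b-a_j|^2\le D^2\tau,\qquad\int w_{x^j}Q_t(s,a_j)\ge q_j-\tfrac12\xi-B\tau,\qquad\int_Zw_x\ge1-\tau.$$
Moreover, $|x-x^j|\le\ell=10h\Lambda\le\frac h5\log\frac N2$. Theorem 4.2 therefore gives
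$$\int w_xQ_t(s,\mu_N)\ge q_j-\tfrac12\xi-B\tau-G\ell-2GD\sqrt\tau-\frac{D^2\tau}\eta\ge q_j-\tfrac{11}2\xi.$$
Restricting $w_x$ to $Z$ and normalizing lowers this average by at most $B\tau\le\xi$. Replacing $Q_t(s,\cdot)$ by $Q_t(z,\cdot)$ lowers it by at most $\xi/2$. So the function $u(y)=Q_t(z,\mu_N(y))-\xi$ satisfies
$$\frac{\int_Zw_xu}{\int_Zw_x}\ge\max\{q_i,q_{i+1}\}-8\xi\qquad\text{for }x\in Z_i.\tag{10}$$

*Averaging over windows.* Assumption 5.2 and the conditional Jensen inequality give $\mathbb E_{\rho_Z}f(Q_t(z,a))\ge|Z|^{-1}\int_Zf(u)$. Since $\int w_x(y)\,dx=1$ and $f\ge0$,
$$\int_Zf(u)\ge\sum_{i=1}^{m-1}\int_{Z_i}\int_Zw_x(y)f(u(y))\,dy\,dx.$$
By Jensen's inequality and (10), the inner integral is at least $(1-\tau)f(\max\{q_i,q_{i+1}\}-8\xi)$. The lemma follows from the bound on $|Z_i|$ and $\tau\le\alpha$. ∎

### C.2 Result for One Round

Set $\beta=\sqrt{pT}/B$, so that $1\le\beta B\le T$. For the analysis, put $Q_T=Q_{T-1}$. For each bin, define
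$$\Psi_t=\frac1\beta\log\mathbb E_{a\sim\pi_t(\cdot|Z)}e^{\beta Q_t(z,a)},\qquad M_t=\mathbb E_{a\sim\pi_t(\cdot|Z)}Q_t(z,a).$$
Then $0\le M_t\le\Psi_t\le B$.

Let $a^\star$ maximize $Q_t(z,\cdot)$, and let $\theta=1/(1+\beta GD)$. The set $a^\star+\theta(\mathcal A-a^\star)$ lies in $\mathcal A$ and has $\nu$-measure $\theta^p$. On this set, $Q_t(z,\cdot)$ is within $1/\beta$ of its maximum. Since $\pi_t\ge\alpha\nu$, it follows that
$$\Psi_t\ge\max_aQ_t(z,a)-\Gamma/\beta.\tag{11}$$

**Lemma C.2.** *Let $f_1(u)=e^{\beta u}$ and $f_2(u)=(u+8\xi+B)_+$. With probability at least $1-\delta$, for all $t<T$, all bins $Z$ and both $f\in\{f_1,f_2\}$,*
$$\mathbb E_{a\sim\pi_{t+1}(\cdot|Z)}f(Q_t(z,a))\ge(1-5\alpha)\,\mathbb Ef\big(\max\{q,q'\}-8\xi\big).\tag{12}$$
*Here $q$ and $q'$ are independent copies of $Q_t(z,a)$ with $a\sim\pi_t(\cdot|Z)$.*

*Proof.* Condition on everything before Step 2 of round $t$. The variables $Y_i=f(\max\{q_i,q_{i+1}\}-8\xi)$ have a common mean $\bar Y>0$, and $Y_i$ and $Y_j$ are independent when $|i-j|\ge2$. They satisfy $0\le Y_i\le e^\Gamma\bar Y$. For $f_1$ this follows from (11), and for $f_2$ it follows from $Y_i\in[B,2B]$.

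Thus $\operatorname{Var}(\sum_iY_i)\le3(m-1)e^\Gamma\bar Y^2$. By Chebyshev's inequality,
$$\mathbb P\Big(\sum_iY_i<(1-\alpha)(m-1)\bar Y\Big)\le\frac{3e^\Gamma}{\alpha^2(m-1)}\le\frac{\delta R^d}{2T}.$$
Take a union bound over the $2TR^{-d}$ choices of $(f,t,Z)$. Outside these events, combine Lemma C.1 with $(m-1)/m\ge1-\alpha$ and $\pi_{t+1}\ge(1-\alpha)\rho_Z$. The left side of (12) is then at least $(1-\alpha)^5\bar Y\ge(1-5\alpha)\bar Y$. ∎

### C.3 Result for $T$ Rounds

We work on the event of Lemma C.2.

*Values almost increase.* Inequality (12) for $f_2$ gives
$$\mathbb E_{\pi_{t+1}}Q_t(z,\cdot)+8\xi+B\ge(1-5\alpha)(M_t+B).$$
Hence $\mathbb E_{\pi_{t+1}}Q_t(z,\cdot)\ge M_t-18\xi$. By (9), $\mathbb E_{\pi_{t+1}}Q^{\pi_t}(s,\cdot)-V^{\pi_t}(s)\ge-21\xi$ at every state. Lemma A.2 and Assumption 5.1 now yield
$$V^{\pi_{t+1}}\ge V^{\pi_t}-\frac{21\xi}{1-\gamma},\qquad Q_{t+1}\ge Q_t-\frac{23\xi}{1-\gamma}.\tag{13}$$

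*The potential grows while it exceeds the mean.* Let $F=e^{\beta(q-\Psi_t)}$ and $F'=e^{\beta(q'-\Psi_t)}$. Both have mean one. Jensen's inequality in $F'$ gives
$$\mathbb E\max\{F,F'\}\ge\mathbb E\max\{F,1\}=1+\mathbb E(1-F)_+.$$
By concavity and $\beta B\ge1$, we have $1-e^{-\beta u}\ge u/(2B)$ for $u\in[0,B]$. Hence $\mathbb E(1-F)_+\ge(\Psi_t-M_t)/(2B)$.

Take logarithms in (12) for $f_1$. Use $\log(1+u)\ge u/2$ on $[0,1]$, $\log(1-5\alpha)\ge-10\alpha$, $\alpha/\beta\le\xi$, and the second part of (13). The result is
$$\Psi_{t+1}-\Psi_t\ge\frac{\Psi_t-M_t}{4\beta B}-\frac{41\xi}{1-\gamma}.\tag{14}$$

*Summation over rounds.* Let $A_t(s)=\sup_aQ^{\pi_t}(s,a)-V^{\pi_t}(s)$. For $s\in Z$, inequalities (9), (11) and (14) give
$$A_t(s)\le3\xi+\frac\Gamma\beta+\Psi_t-M_t\le\frac\Gamma\beta+4\beta B(\Psi_{t+1}-\Psi_t)+\frac{167\beta B\xi}{1-\gamma}.$$
The potential telescopes, so at every state
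$$\frac1T\sum_{t<T}A_t(s)\le\frac\Gamma\beta+\frac{4\beta B^2}T+\frac{167T\xi}{1-\gamma}=:\bar A.$$
By Lemma A.2, every policy $\pi'$ satisfies $V^{\pi'}-\frac1T\sum_{t<T}V^{\pi_t}\le\bar A/(1-\gamma)$. By (13), $V^{\pi_T}\ge V^{\pi_t}-21T\xi/(1-\gamma)$ for every $t<T$. Therefore
$$V^\star-V^{\pi_T}\le\frac1{1-\gamma}\Big(\frac\Gamma\beta+\frac{4\beta B^2}T\Big)+\frac{188\,T\xi}{(1-\gamma)^2}.$$
Substituting $\beta=\sqrt{pT}/B$ and $\xi=\alpha B$ proves the theorem. ∎

## D Proofs for the Ablation Study

### D.1 Proof of Theorem 7.1

Let $\bar\pi=\mathbb E\int\pi(\cdot|s)\,ds$. Operations 2 and 3 leave $\bar\pi$ unchanged. Operations 1 and 4 act on $\bar\pi$ as they would at a single state. We have
$$r(2)-r(a)=(a-2)^2\Big(\frac{a^2}4+\frac{2a}3+\frac23\Big)\ge\frac29(a-2)^2,$$
so $a=2$ is optimal. Put $\mathcal E=r(2)-\mathbb E_{\bar\pi}r$. The expected suboptimality is $\mathcal E/(1-\gamma)$, so the output has $\mathcal E\le\varepsilon$.

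*The noise must be small.* For $\sigma>0$, a normal variable of variance $\sigma^2$ falls within $\sigma/2$ of a given point with probability less than $1/2$. After any gradient step, therefore, $|a-2|\ge\min\{\sigma/2,1\}$ with probability at least $1/2$. This gives
$$\mathcal E\ge\tfrac19\min\{\sigma^2/4,1\}.$$
The same bound holds for $\nu$ and is preserved by mixing, so it holds for the output. Since $\varepsilon<1/9$, we get $\sigma^2\le36\varepsilon$.

*Small noise escapes slowly.* Let $I=[-2,-\frac12]$. Then $\nu(I)=\frac3{10}$, and $r(2)-r(a)\ge r(2)-r(-1)=\frac94$ on $I$. The map $a\mapsto a+\eta r'(a)$ is nondecreasing on $\mathcal A$, because $r''\ge-19$ there. Also, $r'(-\frac12)=-\frac58$. So a gradient step can leave $I$ only if $\sigma\zeta>5\eta/8$. This has probability at most $\chi=\exp(-\eta^2/(6\sigma^2))$, where $\chi=0$ if $\sigma=0$.

By induction over the operations, the output satisfies $\bar\pi(I)\ge\frac3{10}(1-\chi)^n$. Hence $\frac{27}{40}(1-n\chi)\le\frac19$, which forces $n\chi\ge\frac12$. Thus $\sigma>0$, and the bound on $n$ follows from $\sigma^2\le36\varepsilon$. ∎

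### D.2 Proof of Theorem 7.2

Put $\chi=2e^{-p/512}$. Call a distribution on $\mathcal A$ *thin* if it gives the set $\{|a^{(1)}|>\frac18\}$ mass at most $\chi$. The spherical cap $\{a^{(1)}\ge u\}$ has normalized area at most $e^{-pu^2/2}$ (Ball, 1997, Lemma 2.2), so $\nu$ is thin. We show that if $\pi_t$ is thin in every bin, then so is $\pi_{t+1}$, except with probability $42pN\chi/R$.

*Reduction to one coordinate.* A gradient step sends $a$ to $(1-\eta)a+\eta\psi'(a^{(1)})e_1$, which lies in $\mathcal A$. Without the constraint, the minimizer in (1) is the convolution of the labels with the periodization $k_h$ of the density $e^{-|s|/h}/(2h)$. A convolution of $\mathcal A$-valued labels is $\mathcal A$-valued, so the constraint is inactive. Thus $u_n=\mu_n^{(1)}$ obeys
$$u_0=k_{h_0}*b^{(1)},\qquad u_n=k_{h_n}*\varphi(u_{n-1}),\qquad\varphi(u)=(1-\eta)u+\eta\psi'(u).$$

*Finite speed of propagation.* Call a slab *exceptional* if its label has $|a^{(1)}|>\frac18$. Let $\varrho(s)$ be the distance from $s$ to the exceptional slabs, with $\varrho=\infty$ if there are none. Put $v=e^{-\varrho/(2h)}$. Since $\varrho$ is $1$-Lipschitz and $h_n\le h$, we have $k_{h_n}*v\le2v$. We claim that
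$$|u_n|\le\tfrac18(1-\eta)^n+v_n,\qquad\text{where }v_n=2\cdot16^nv.\tag{15}$$
For $n=0$, this follows from $|b^{(1)}|\le\frac18+v$. Assume (15) for some $n$. Where $v_n\le\frac18$, we have $|u_n|\le\frac14$, so $\varphi(u_n)=(1-\eta)u_n$. Elsewhere, $|\varphi(u_n)|\le1\le8v_n$. In both cases, $|\varphi(u_n)|\le\frac18(1-\eta)^{n+1}+8v_n$. Convolving gives (15) for $n+1$.

The condition $N\ge\eta^{-1}\log p$ gives $(1-\eta)^N\le1/p$. It also gives $v_N\le1/(2p)$ wherever $\varrho\ge10hN$. Since $h\le\ell$, we conclude that $|u_N|\le1/p$ outside a set of measure at most $21N\ell$ times the number of exceptional slabs.

*The Gaussian fit discards the gain.* There are $1/\ell$ slabs, so this set has expected measure at most $21N\chi$. By Markov's inequality, its measure is at most $R/(2p)$, except with probability $42pN\chi/R$. In that case, the mean of $u_N^2$ over each bin is at most $p^{-2}+(2p)^{-1}\le1/p$.

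The first coordinate of the fitted Gaussian then has mean at most $p^{-1/2}\le\frac1{16}$ in absolute value, and variance at most $1/p$. It exceeds $\frac18$ in absolute value with probability at most $2e^{-p/512}=\chi$. Projection onto the ball does not increase $|a^{(1)}|$, and mixing with $\nu$ preserves thinness. So $\pi_{t+1}$ is thin in every bin.

A union bound over the $T$ rounds gives the stated probability. Finally, $r(e_1)=\frac58$ is the maximum of $r$, while $r(a)\le\frac12$ whenever $a^{(1)}\le\frac14$. A policy that is thin in every bin therefore loses at least $(1-\chi)/8\ge\frac1{16}$ in expectation at every time step. ∎
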